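# CHARACTERIZING EFFICIENT DEBATE WITH A BLACK-BOX JUDGE VIA LOCAL CHECKERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive debate lets a judge supervise an argument that is too large to read. Known protocols resist obfuscation when the honest argument is stable, but they either pay exponentially in the branching width or assume an optimizer for the local gates. We characterize when any efficient debate is possible. We consider classes of arguments defined by truth-preserving local rules, in which every type of nonterminal claim has a nontrivial honest refinement. The judge is a black box and the debaters are circuits. Suppose a polynomial-size mechanism makes $q$ judge queries per debate, and its $\varepsilon$-equilibria are correct for every judge and input distribution admitting an honest prover, where $\varepsilon$ is inverse-polynomial. We show that a polynomial-size *local checker* then exists: a circuit that inspects one refinement and either rejects it or selects a random child. With no opponent, one descent guided by this circuit exposes any false answer with probability at least $\varepsilon/(4q)$. The extraction is nonuniform. It yields a single protocol that, at Stackelberg equilibrium, matches every mechanism up to a constant factor in tolerance and a polynomial in size. For logarithmic-depth arguments with constant stability and arbitrary polynomial-size gates, it follows that efficient debate exists if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. Under the nonuniform exponential time hypothesis, every mechanism for such gates that loses only a constant factor per level must pay exponentially in the width.

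## 1 INTRODUCTION

Debate rests on the idea that a weak judge can supervise a strong agent if a second strong agent points to its mistakes (Irving et al., 2018). In the recursive version, a prover reduces a claim to subclaims, one subclaim is selected, and the process repeats until the judge can decide the remaining claim directly. An argument of width $w$ and depth $d$ has $w^d$ leaves, and the judge sees very few of them.

**Obfuscation and stability.** An opponent with limited computation may be unable to find the mistake (Barnes, 2020). Three recent works address this difficulty when the honest argument is *$\rho$-stable*, meaning that small errors in the subclaims rarely change the conclusion of a step. Brown-Cohen et al. (2026) let the opponent report probabilities, and bound the size of a sound estimator by a function exponential in $w$. Li et al. (2026) let the opponent sample a child using a linear program with up to $2^w$ constraints, and prove that the resulting $\rho^d$ judge queries are optimal for unbounded algorithms. Anonymous (2026) obtains polynomial dependence on $w$ when linear functions can be optimized over a level set of each gate; see also Springer & van Wijland (2026).

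Stability is an information-theoretic property, while obfuscation is a computational one. The following example shows that the difference matters.

**Example 1.1 (Obfuscation Despite Stability).** *Let $x=f(u)$ for a one-way permutation $f$, and ask for a hard-core bit of $u$. A prover defends the answer $b$ by claiming that $x$ has no preimage with the other bit. Each refinement restricts the alleged preimage further, and the leaves rule out individual strings.*

*The children can be arranged so that, if the parent is false, the pattern of false children spells out the preimage. The gate declares the parent false only when it reads a valid preimage from this pattern. For the correct answer there is no such preimage, so every honest gate is constant and hence $1$-stable. For the wrong answer the gates are not constant, but no efficient party can tell. Although $\rho^d=1$, no efficient debate identifies the answer (Proposition 4.9).*

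Some computational condition is therefore needed. Level-set optimization is sufficient for one protocol. Other rewards, more debaters, or an opponent trained on the true answers might conceivably need much less.

### 1.1 Our Contributions: the Converse Question

The estimator of Anonymous (2026) is constructed without learning whether any internal subclaim is true. This suggests that the opponent's real task is a computation on the gate, and that every successful protocol might contain such a computation. We ask:

> For which classes of recursive arguments does some efficient debate mechanism exist, and what does the opponent contribute when one does?

We answer this for classes defined by truth-preserving local rules, under a mild nondegeneracy condition. Mechanisms must work for every black-box judge and input distribution on which an honest prover exists.

1. **Duality and Extraction.** For any size budget below an exponential cap, there is a number $h_\star$ with two properties. A polynomially larger local checker exposes every false answer with probability at least $h_\star$ per descent. There are also two instances with opposite answers that no $q$-query circuit within the budget distinguishes with advantage noticeably above $qh_\star$. Hence every reliable mechanism yields a local checker, whatever its rewards or number of players.
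2. **A Universal Protocol.** Given the checker, one prover suffices. If the designer does not know the checker, the prover can supply it and an opponent can audit it once, before any question is asked. At Stackelberg equilibrium, this protocol matches every mechanism with the same number of judge queries, a constant-factor loss in tolerance, and a polynomial loss in size.
3. **The Cost of Width.** For stable arguments with arbitrary polynomial-size gates, a loss of $\Lambda\ge4\rho$ per level is achievable in size $2^{O(w\log\Lambda/\Lambda)}\operatorname{poly}(w)$. If 3-SAT needs exponential-size circuits, no mechanism improves the order of this exponent at depth $d\le w/\Lambda$. For constant $\rho$ and logarithmic depth, polynomial-size debate is equivalent to $\mathsf{NP}\subseteq\mathsf{P/poly}$.

## 2 RELATED WORK

**Recursive debate.** The closest result is that of Li et al. (2026). They sample children from an optimal fractional certificate (Aaronson, 2008; Gilmer et al., 2016). They also bound the advantage of $q$ judge queries by $q\rho^{-d}$ on trees whose local fractional block sensitivity is at least $\rho$. Our descent and its analysis (Lemma D.1) are a weighted form of theirs. Their lower bound does not charge for computation, and so gives nothing when $\rho=1$. We determine the corresponding quantity for bounded circuits. The hardness theorem of Anonymous (2026) concerns one protocol and refinements that change the meaning of a claim. Our hard instances preserve meaning exactly and apply to all mechanisms.

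**Single-prover oversight.** Chen et al. (2026) construct single-prover protocols for robust oracle computations and for low-degree oracles. Chiesa et al. (2026) observe that a verifier can simulate an efficient honest opponent that defeats every cheating prover. Equilibrium guarantees need not provide such an opponent, since a best response may depend on the prover, the input distribution, and the truth. Our extraction allows all three dependencies, and the resulting circuit sees only one step at a time.

**Minimax and advice.** Our local duality follows the pattern of Nisan's minimax proof of the hard-core lemma (Impagliazzo, 1995), with the sparse strategies of Lipton & Young (1994). Fixing one judge against all circuits is a version of Yao's box problem (Yao, 1990; see also Unruh, 2007), for which we give a direct entropy argument. Blanc et al. (2023) prove related hardness results for finding ordinary certificates of circuits.

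Table 1: Comparison of local conditions and lower bounds.

| | Local condition | Width dependence | Lower bound |
|---|---|---|---|
| Brown-Cohen et al. (2026) | Stability | Exponential | — |
| Li et al. (2026) | Stability | Up to $2^w$ constraints | Judge queries, unbounded computation |
| Anonymous (2026) | Stability and level-set optimization | Polynomial | One protocol, inadmissible refinements |
| This work | A small local checker (necessary and sufficient) | That of the checker | Size and judge queries, all mechanisms |

## 3 MODEL & PROBLEM FORMULATION

We first describe classes of arguments, then the mechanisms that may be used to judge them, and finally local checkers.

### 3.1 Argument Systems & Instances

We phrase every subclaim as an assertion by the prover, so that the bit $1$ means that the assertion holds. A gate with arbitrary proposed answers is put in this form by negating inputs and output.

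**Definition 3.1 (Argument System).** *An argument system $\Sigma$ has a width $w\ge2$ and a finite set $\mathcal T$ of claim types, each with a level in $\{0,\dots,d\}$. Level-zero types are terminal, and a root type has level $d\ge1$. Each nonterminal type $\tau$ has sets of honest and legal steps*

$$\mathrm{Hon}_\tau\subseteq\mathrm{Leg}_\tau\subseteq\{0,1\}^m .$$

*A step $\sigma\in\mathrm{Leg}_\tau$ specifies $\tau$, child types $\tau_1(\sigma),\dots,\tau_w(\sigma)$ of lower level, and a gate $M_\sigma:\{0,1\}^w\to\{0,1\}$ with $M_\sigma(1^w)=1$. The size parameter $n$ bounds $w,d,m,|\mathcal T|$, and the size of a circuit that tests legality and evaluates types and gates. The system is nondegenerate if every $\mathrm{Hon}_\tau$ contains a step with a nonconstant gate.*

The legal steps are those any prover may use. The honest steps are those on which a protocol must succeed, and they need not be efficiently recognizable. A step may carry extra data, such as a proof that its gate is stable.

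A *block* of $\sigma$ is a set $B\subseteq[w]$ such that $M_\sigma$ vanishes on the vector whose zeros are exactly $B$. The step is *$\rho$-stable* if every random vector $Z$ satisfies

$$\Pr[M_\sigma(Z)=0]\le\rho\max_i\Pr[Z_i=0].$$

**Definition 3.2 (Instance).** *An instance consists of typed claims with truth values $g$, a judge oracle $\mathcal O$ that decides each terminal claim with one query, and an input distribution $\mu$. Each $x\in\operatorname{supp}\mu$ has a root claim for each answer. Exactly one is true, and its answer is denoted $L(x)$. A public test specifies the legal refinements $(\sigma,c_1,\dots,c_w)$ of a claim $c$. These use legal steps, respect types, and satisfy*

$$M_\sigma\big(g(c_1),\dots,g(c_w)\big)\le g(c).\tag{1}$$

*A prover is honest if, on $\operatorname{supp}\mu$, it announces $L(x)$ and always submits legal refinements with honest steps and true children.*

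Condition (1) plays the role of signed semantic admissibility in Anonymous (2026). It says that the false children of a false claim form a block.

Our lower bounds need only instances in which both competing arguments are written in the input. A *table* $t=(\sigma_\tau)_\tau$ chooses one legal step for each nonterminal type. Starting from the root type, it unrolls into a tree whose nodes are named by their paths.

**Definition 3.3 (Explicit Instance).** *An input is $x=(j,t^0,t^1)$, with an identifier $j\in\{0,1\}^n$ and a table for each answer. The claims are the nodes of the two trees, and each has only the refinement given by its table. Leaf $v$ of tree $c$ has truth value $\mathcal O(j,c,v)$, and other truth values are computed by the gates. The pair $(\mathcal O,\mu)$ is an explicit instance with answer $b$ if, throughout $\operatorname{supp}\mu$, tree $b$ has only honest steps and true leaves, while tree $1-b$ has a false root.*

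Here (1) holds with equality. The honest prover simply announces $b$ and reads from $t^b$.

### 3.2 Mechanisms

**Definition 3.4 (Reliable Mechanism).** *A $(T,q)$-mechanism, with $1\le q\le T$, has finitely many players with finite strategy sets. For each strategy profile, the entire debate is computed by a randomized oracle circuit of size at most $T$ with at most $q$ judge gates. On input $x$, this circuit outputs an answer bit and a payoff in $[0,1]$ for each player. Utilities are expected payoffs for $x\sim\mu$.*

*For $\varepsilon\in(0,1/2]$, the mechanism is $\varepsilon$-reliable for $\Sigma$ if, on every explicit instance, every $\varepsilon$-equilibrium answers correctly with probability at least $2/3$. The designer may choose either mixed Nash equilibrium or, with two players, Stackelberg equilibrium.*

The bounds $T$ and $q$ cover the verifier and the debaters together during one debate. The cost of finding a strategy is not charged, so an equilibrium strategy may encode the result of unlimited training on the true answers. The rules themselves do not depend on $\mu$ and receive no labeled examples. The protocols in Table 1 have this form once strategies are bounded circuits and payoffs are rescaled.

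### 3.3 Local Checkers

**Definition 3.5 (Local Checker).** *A checker consists of rates $h:\mathcal T\to[0,1]$, equal to $1$ on terminal types, and a deterministic circuit without judge access. Given a step $\sigma$, the circuit either rejects or accepts with a nonempty list of children, with repetitions allowed. Let $p_\sigma$ be the law of a uniform entry of this list.*

*The checker is complete if it accepts every honest step. It is sound if, for every accepted $\sigma\in\mathrm{Leg}_\tau$ and every block $B$ of $\sigma$,*

$$\sum_{i\in B}p_\sigma(i)\,h(\tau_i(\sigma))\ \ge\ h(\tau).\tag{2}$$

*Its rate $h_\star$ is the value of $h$ at the root type. Its size includes the encoding of $h$.*

A *descent* starts at the root claim of the announced answer. At a nonterminal claim, the prover submits a refinement. The descent fails if the refinement is illegal or its step is rejected, and otherwise moves to a child drawn from $p_\sigma$. At a terminal claim, it fails if the judge says that the claim is false.

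## 4 MAIN RESULTS

We begin with the duality and the extraction theorem. We then turn checkers back into protocols and compute the resulting cost for general gates.

### 4.1 Duality and Extraction

**Theorem 4.1 (Checking–Obfuscation Duality).** *Let $\Sigma$ be a nondegenerate system with size parameter $n$. Let $T\ge1$ and $\gamma\in(0,1)$ satisfy $T/\gamma\le2^{n/4}$. There is $h_\star\in[0,1]$ for which both of the following hold.*

*(a) $\Sigma$ has a sound and complete checker of rate $h_\star$ and size $\operatorname{poly}(n,T,1/\gamma)$.*

*(b) There are explicit instances $(\mathcal O,\mu_0)$ and $(\mathcal O,\mu_1)$, with a common judge and answers $0$ and $1$, such that for every $q$ and every circuit $D$ of size at most $T$ with $q$ judge gates,*

$$\Big|\Pr_{x\sim\mu_0}[D^{\mathcal O}(x)=1]-\Pr_{x\sim\mu_1}[D^{\mathcal O}(x)=1]\Big|\le qh_\star+\gamma .$$

The same number appears in both parts, with no loss that grows with the depth. One descent on tree $1$ distinguishes the two instances with advantage at least $h_\star$. Thus, for one query, a polynomially larger circuit attains the bound in (b) up to $\gamma$. The cap on $T/\gamma$ only ensures that there are enough identifiers.

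**Theorem 4.2 (Checker Extraction).** *Let $\Sigma$ be nondegenerate and let $T/\varepsilon\le2^{n/5}$. If $\Sigma$ has an $\varepsilon$-reliable $(T,q)$-mechanism, then it has a sound and complete checker of size $\operatorname{poly}(n,T,1/\varepsilon)$ and rate*

$$h_\star\ge\frac{\varepsilon}{4q}.$$

The hypothesis is an average-case equilibrium guarantee against bounded players. The conclusion is a worst-case guarantee for every legal step, and the checker is independent of the judge, the prover, and the input distribution. The theorem asserts existence and gives no efficient procedure for finding the checker.

### 4.2 A Universal Protocol

**Definition 4.3 (Checked and Audited Protocols).** *In the checked protocol, a checker is fixed. The prover announces an answer and faces $q$ successive descents. It receives $1$ if none fails, and $0$ otherwise.*

*The audited protocol has parameters $(S,h_0,q)$. Before $x$ is drawn, the prover publishes a checker of size at most $S$ and rate at least $h_0$, and an auditor may reply with a pair $(\sigma,B)$. The prover receives $0$ if its publication is malformed, or if $\sigma$ is an accepted legal step and $B$ is a block violating (2). Otherwise its payoff is determined by the checked protocol. The auditor receives one minus the prover's payoff.*

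**Theorem 4.4 (Checkers Suffice).** *Suppose $\Sigma$ has a sound and complete checker $C$ of size at most $S$ and rate at least $h_0>0$. Put $\alpha=1-(1-h_0)^q$. The following hold on every instance.*

*(a) In the checked protocol using $C$, an honest prover always receives $1$. On each $x\in\operatorname{supp}\mu$, a prover announcing the wrong answer receives at most $1-\alpha$ in expectation, regardless of its computational power.*

*(b) In the audited protocol, suppose that provers are deterministic, that one of them publishes $C$ and then plays honestly, and that the auditor can send any fixed message. Then every prover-leading $\varepsilon$-Stackelberg equilibrium has error at most $2\varepsilon/\alpha$.*

**Corollary 4.5 (Universality).** *Under the hypotheses of Theorem 4.2, the audited protocol with $h_0=\varepsilon/(4q)$ and suitable $S=\operatorname{poly}(n,T,1/\varepsilon)$ is an $(\varepsilon/40)$-reliable $(\operatorname{poly}(n,T,1/\varepsilon),q)$-mechanism at Stackelberg equilibrium.*

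Apart from its three numerical parameters, the audited protocol does not refer to the honest steps or to the mechanism it replaces.

Checkers also explain the role of weighted thresholds in Anonymous (2026). If $\sigma$ is accepted and $h(\tau)>0$, the threshold gate

$$\Theta_\sigma(z)=\mathbf 1\Big\{\sum_{i:z_i=0}p_\sigma(i)h(\tau_i(\sigma))<h(\tau)\Big\}$$

satisfies $\Theta_\sigma(1^w)=1$, and (2) gives $\Theta_\sigma\le M_\sigma$. Substituting it for $M_\sigma$ preserves both (1) and (2). So whenever Theorem 4.2 applies, a small circuit reduces the accepted steps of positive rate to weighted thresholds.

### 4.3 The Cost of Width

Call a system *layered* if it has one type per level and each step descends exactly one level.

**Proposition 4.6 (Optimization Gives a Checker).** *Consider a layered system whose honest steps are $\rho$-stable, with $\rho\ge1$. Suppose that, given a legal step and a distribution on its children, one can find a block of minimum mass to within additive error $\xi$, or report that there is no block, in time $\operatorname{poly}(n,1/\xi)$. Then, for every $\xi\in(0,1/\rho)$, there is a sound and complete checker of rate $(1/\rho-\xi)^d$ running in time $\operatorname{poly}(n,1/\xi)$.*

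Taking $\xi=1/(2\rho d)$ gives rate at least $\rho^{-d}/2$. Under level-set optimization, one therefore needs neither an estimator nor resettable access to the prover.

Optimization is not necessary, however. Consider the gates "at least half of the children hold, or $\psi(z)=1$," for arbitrary circuits $\psi$. Deciding whether such a gate has a block is NP-hard, but a uniform child hits every block with probability at least $1/2$.

For general gates, let $\Sigma_{w,d,\rho}$ be the layered system whose legal gates are all circuits of size at most $w^5$ that accept $1^w$, and whose honest gates are the $\rho$-stable ones. We take $\rho\ge1$, $d\le w$, and $w$ sufficiently large.

**Theorem 4.7 (Size versus Judge Queries).**

*(a) If $4\rho\le\Lambda\le w$, then $\Sigma_{w,d,\rho}$ has a sound and complete checker of rate $\Lambda^{-d}$ and size $2^{O(w\log\Lambda/\Lambda)}\operatorname{poly}(w)$.*

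*(b) Let $\Lambda$ be a power of two with $2\le\Lambda<w$. If $\Sigma_{w,d,\rho}$ has an $\varepsilon$-reliable $(T,q)$-mechanism with $q/\varepsilon\le\Lambda^d/4$, then 3-SAT on*

$$\nu=\lfloor(w-1)/\Lambda\rfloor\log_2\Lambda$$

*variables has circuits of size $\operatorname{poly}(w,T,1/\varepsilon)$.*

Suppose 3-SAT on $\nu$ variables requires circuits of size $2^{\Omega(\nu)}$, a nonuniform form of the exponential time hypothesis (Impagliazzo & Paturi, 2001). Then (b) gives

$$T/\varepsilon\ge2^{\Omega(w\log\Lambda/\Lambda)}/\operatorname{poly}(w).$$

For $d\le w/\Lambda$, the factor $\Lambda^d$ is itself at most $2^{w\log_2\Lambda/\Lambda}$, so (a) and Theorem 4.4 match this exponent up to a constant factor. In particular, a constant loss per level requires cost exponential in $w$.

**Corollary 4.8 (Stability Alone).** *Fix $\rho\ge1$. The systems $\Sigma_{w,\lceil\log_2w\rceil,\rho}$ have polynomial-size mechanisms that are reliable at inverse-polynomial tolerance, for all large $w$, if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

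At linear depth, stability is insufficient even when the judge's code is public.

**Proposition 4.9 (Transparent Judges).** *Assume a one-way permutation secure against polynomial-size circuits. For even $\lambda$, there is a pair of instances of depth $\lambda$ and width $4\lambda$ with a common polynomial-time judge, polynomial-time gates, equality in (1), and polynomial-time honest provers using only $1$-stable steps. For every polynomial-size mechanism, inverse-polynomial $\varepsilon$, and large $\lambda$, some $\varepsilon$-equilibrium on one of the two instances is correct with probability below $2/3$.*

## 5 PROOF ARCHITECTURE & TECHNICAL OVERVIEW

Theorem 4.1 is proved in three stages. Complete proofs of all results are in the appendices.

### 5.1 A Local Game with Abstention

Fix a type and a target rate $\theta$. A *test* inspects a step, may flag it as dishonest, and may guess a child in a hidden block. A guess costs $\theta$ and, if correct, earns the rate of that child. The test may also abstain.

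If some mixture of small tests profits on every step, a short sample from the mixture is a checker of rate $\theta$. Otherwise, minimax gives a distribution of honest steps and a distribution of steps with hidden blocks. Small circuits cannot tell them apart, and cannot profit from guessing (Lemma B.1). Working upward through the types, we choose the largest profitable $\theta$ on a fine grid. This gives a checker and hard distributions with nearly the same rates.

### 5.2 Composition along a Path

We draw one step and hidden block per type. A leaf is made false exactly when its path stays within the hidden blocks, and this makes the root false.

A circuit may examine the whole table before choosing a leaf, so its choices at different levels are correlated. Abstention handles this. After the data of all other types are fixed, "guess the next child if the path has so far stayed within the blocks" is a local test. The profits of these tests telescope to the probability of a false leaf minus at most $h_\star$ (Lemma C.1). Errors therefore add over the types, and the circuit size does not compound with the depth.

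### 5.3 One Judge for All Strategies

An equilibrium is chosen after the judge is fixed, so a strategy could memorize the hidden blocks. We prevent this by placing many independent inputs under one judge. An entropy argument shows that even the best circuit for that judge knows little about a random input, although it may query the others (Lemma C.3). Splitting the inputs by their answers gives $\mu_0$ and $\mu_1$.

Every strategy profile now has nearly the same payoffs and answer distribution on the two instances. An exact equilibrium for one is an approximate equilibrium for the other, and it cannot be correct on both. This proves Theorem 4.2.

## 6 DISCUSSION & IMPLICATIONS

Within this model, the design of efficient debate reduces to a question about single steps: which honest steps can a small circuit accept while satisfying (2) on everything it accepts? Stability is the version of this question without a size bound, and level-set optimization is one way to answer it. Different rewards or additional debaters cannot enlarge the class of efficiently verifiable systems.

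An opponent can still save polynomial factors, which our results ignore and which matter in practice. For example, an opponent with judge access can inspect all $q$ terminal claims and name a false one, leaving the verifier a single query, as in Brown-Cohen et al. (2024).

The characterization has three further limits. First, it assumes (1) and an accurate judge. Second, it concerns mechanisms that work for all judges and input distributions. Stronger promises, such as labeled examples or a judge with algebraic structure, are outside its scope. Third, it is nonuniform. In particular, the auditor's best response is a short message, but finding it is an NP search problem. That search concerns only the published checker and the legal steps, and involves no input or human judgment. Whether training can find good checkers and audits efficiently remains open.

## 7 AI USE DISCLOSURE

This manuscript, including its proofs, was produced by an AI system. It has not been independently refereed.

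## A CONVENTIONS

Circuit size counts inputs, fan-in-two gates, and the wires of oracle gates. Negations and constants are free. There are $2^{O(T\log(T+1))}$ inequivalent oracle circuits of size at most $T$. Every $\operatorname{poly}(\cdot)$ in Sections 4.1 and 4.2 is an absolute polynomial. Numerical parameters are rational, and $n$ exceeds a sufficiently large absolute constant.

Random inputs may be uniform integers from a fixed range. One integer modulo $S!$ samples exactly from any list of length at most $S$.

In a mixed $\varepsilon$-Nash equilibrium, no player gains more than $\varepsilon$ by deviating. An $\varepsilon$-Stackelberg equilibrium consists of a leader strategy and a response map. Each response is within $\varepsilon$ of optimal for the follower, and the leader strategy is within $\varepsilon$ of optimal given the map. Exact equilibria of both kinds exist in finite games.

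## B LOCAL DUALITY

Fix a size bound $s\ge n$ and $\delta\le1/2$ with $1/\delta$ an integer. Fix a nonterminal type $\tau$, rates $h\in[0,1]$ on all lower types, and $\theta\in[0,1]$.

A *test* is a pair of circuits of size at most $s$,

$$f:\{0,1\}^m\to\{0,1\},\qquad a:\{0,1\}^m\to[w]\cup\{\bot\}.$$

For a legal step $\sigma$ and a block $B$, put

$$W_a(\sigma,B):=\begin{cases}h(\tau_{a(\sigma)}(\sigma)),&a(\sigma)\in B,\\0,&\text{otherwise.}\end{cases}$$

In the *local game at $\theta$*, the maximizer chooses a test. The minimizer chooses a *challenge*, which is either a step $\sigma\in\mathrm{Hon}_\tau$ or a pair $(\sigma,B)$ with $\sigma\in\mathrm{Leg}_\tau$ and $B$ a block of $\sigma$. The respective payoffs are

$$1-2f(\sigma)\qquad\text{and}\qquad 2f(\sigma)-1+W_a(\sigma,B)-\theta\,\mathbf 1\{a(\sigma)\ne\bot\}.$$

This is a finite zero-sum game with payoffs in $[-2,2]$.

**Lemma B.1 (Local Alternative).**

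*(a) If the value exceeds $\delta$, some circuit of size $\operatorname{poly}(s,1/\delta)$ accepts all of $\mathrm{Hon}_\tau$ and satisfies (2) with $h(\tau)=\theta$ on every step of $\mathrm{Leg}_\tau$ that it accepts.*

*(b) Otherwise, there are distributions $P$ on honest challenges and $Q$ on pair challenges such that every test satisfies*

$$|\mathbb E_Pf-\mathbb E_Qf|\le2\delta,\qquad \mathbb E_QW_a\le\theta\Pr_Q[a\ne\bot]+4\delta .$$

*Proof.* (a) Draw $R=\lceil8(m+w+1)/\delta^2\rceil$ independent tests from an optimal mixture. By Hoeffding's inequality, their average payoff on a fixed challenge is nonpositive with probability at most $e^{-R\delta^2/8}$. There are at most $2^{m+w+1}$ challenges. Hence some list $(f_r,a_r)_{r\le R}$ has positive total payoff on all of them.

Accept $\sigma$ exactly when $\sum_r(2f_r(\sigma)-1)<0$. On acceptance, list those values $a_r(\sigma)$ that are not $\bot$, or list child $1$ if there are none. Positivity on honest challenges shows that every honest step is accepted.

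If a legal $\sigma$ is accepted and $B$ is one of its blocks, positivity on $(\sigma,B)$ gives

$$\sum_rW_{a_r}(\sigma,B)>\theta\,\big|\{r:a_r(\sigma)\ne\bot\}\big|.$$

The left side is positive, so the set on the right is nonempty. Dividing by its size gives (2).

(b) By the minimax theorem, some distribution on challenges holds every test to payoff at most $\delta$. Let $\kappa$ be its mass on pairs. The two tests with constant $f$ and $a\equiv\bot$ give $|1-2\kappa|\le\delta$. Thus $\kappa\in[1/4,3/4]$, and both conditional distributions $P$ and $Q$ are defined.

The payoff of $(f,\bot)$ equals

$$(\mathbb E_Qf-\mathbb E_Pf)+(1-2\kappa)(1-\mathbb E_Qf-\mathbb E_Pf).$$

The second term has absolute value at most $\delta$, so $\mathbb E_Qf-\mathbb E_Pf\le2\delta$. Replacing $f$ by $1-f$ gives the other direction.

Finally, pair any $a$ with the constant $f$ that contributes $|1-2\kappa|\ge0$ to the payoff. Then $\kappa(\mathbb E_QW_a-\theta\Pr_Q[a\ne\bot])\le\delta$, and $\kappa\ge1/4$ finishes the proof. □

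**Lemma B.2 (Matched Rates).** *A nondegenerate system has a sound and complete checker of size $\operatorname{poly}(s,1/\delta)$, with rates $h$, for which the following holds. For each nonterminal $\tau$ there are distributions $P_\tau$ on honest steps and $Q_\tau$ on legal steps with blocks, such that every test satisfies*

$$|\mathbb E_{P_\tau}f-\mathbb E_{Q_\tau}f|\le2\delta,\tag{3}$$

$$\mathbb E_{Q_\tau}W_a\le h(\tau)\Pr_{Q_\tau}[a\ne\bot]+5\delta.\tag{4}$$

*Proof.* Process the nonterminal types in increasing order of level. Let $h(\tau)$ be the largest $\theta\in\{\delta,2\delta,\dots,1\}$ whose local game has value above $\delta$, or $0$ if there is none. If $h(\tau)>0$, use the circuit of Lemma B.1(a) for this type. If $h(\tau)=0$, accept every step and list child $1$. These at most $n$ circuits form the checker.

If $h(\tau)<1$, the game at $\theta=h(\tau)+\delta$ has value at most $\delta$. Lemma B.1(b) then gives (3) and (4).

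If $h(\tau)=1$, nondegeneracy supplies an honest step $\sigma$ with a block $B$. Let $P_\tau$ and $Q_\tau$ be the point masses on $\sigma$ and $(\sigma,B)$. Then (3) is immediate, and (4) follows from $W_a\le\mathbf 1\{a\ne\bot\}$. □

## C GLOBAL OBFUSCATION AND EXTRACTION

### C.1 Planted Tables

Given a size bound $s_0$, apply Lemma B.2 with $s=s_0+\operatorname{poly}(n)$. The additive term is large enough to follow a path through a table and compare it with a fixed collection of blocks.

An *honest table* draws $\sigma_\tau\sim P_\tau$ independently for each type. A *planted table* draws $(\sigma_\tau,B_\tau)\sim Q_\tau$ independently and reveals only the steps.

In a planted tree, mark the root, and mark child $i$ of a marked type-$\tau$ node exactly when $i\in B_\tau$. No other nodes are marked. Declare the marked leaves false and the others true.

Then a node is false exactly when it is marked, by induction from the leaves. At a marked node the false children form the block $B_\tau$, and at an unmarked node all children are true. In particular, the root is false.

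**Lemma C.1 (Finding a False Leaf).** *For a planted table $t$ and any oracle-free circuit $F$ of size at most $s_0$,*

$$\Pr[F(t)\text{ is a marked leaf}]\le h_\star\Pr[F(t)\text{ is a leaf}]+5n\delta .$$

*Proof.* Put $v=F(t)$. For a nonterminal type $\tau$, let $I_\tau$ indicate that $v$ is a leaf whose path contains a marked node of type $\tau$. Levels decrease along a path, so there is at most one such node. When $I_\tau=1$, let $i_\tau$ be the child taken there.

If $v$ is a leaf, telescope the quantity $\mathbf 1\{u\text{ is marked}\}\,h(\text{type of }u)$ over the nodes $u$ on its path. This gives

$$\mathbf 1\{v\text{ is a marked leaf}\}-h_\star\mathbf 1\{v\text{ is a leaf}\}=\sum_\tau I_\tau\Big(\mathbf 1\{i_\tau\in B_\tau\}\,h(\tau_{i_\tau}(\sigma_\tau))-h(\tau)\Big).$$

If $v$ is not a leaf, both sides are zero.

Fix $\tau$ and condition on the steps and blocks of all other types. The pair $(\sigma_\tau,B_\tau)$ still has law $Q_\tau$. Whether a node of type $\tau$ is marked depends only on blocks at higher levels, so $I_\tau$ and $i_\tau$ are now functions of $\sigma_\tau$ alone.

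Define $a(\sigma_\tau)=i_\tau$ if $I_\tau=1$, and $a(\sigma_\tau)=\bot$ otherwise. With the conditioned data hardwired, $a$ has size at most $s$. The conditional expectation of the summand for $\tau$ is

$$\mathbb E_{Q_\tau}W_a-h(\tau)\Pr_{Q_\tau}[a\ne\bot],$$

which is at most $5\delta$ by (4). Sum over the at most $n$ types. □

Let $\mathcal E_b$ be the experiment in which $t^b$ is an honest table and $t^{1-b}$ is an independent planted table. Its judge answers $0$ exactly on the marked leaves of tree $1-b$.

**Lemma C.2 (One Input).** *A deterministic circuit $D$ of size at most $s_0$ with $q$ judge gates, given $(t^0,t^1)$, satisfies*

$$\Big|\Pr_{\mathcal E_0}[D=1]-\Pr_{\mathcal E_1}[D=1]\Big|\le qh_\star+(14q+4)n\delta .$$

*Proof.* Let $\mathcal E_*$ draw two independent honest tables. Replace one step at a time and apply (3), with the other steps hardwired. This shows that an oracle-free circuit of size at most $s$ distinguishes $\mathcal E_b$ from $\mathcal E_*$ with advantage at most $2n\delta$.

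Let $\bar D$ be $D$ with every judge answer replaced by $1$. Let $v_1,\dots,v_q$ be its queries in topological order, and put

$$\pi_{r,c}=\Pr_{\mathcal E_*}[v_r\text{ names a leaf of tree }c].$$

A query names at most one tree, so $\pi_{r,0}+\pi_{r,1}\le1$.

In $\mathcal E_b$, the executions of $D$ and $\bar D$ agree unless some $v_r$ is a marked leaf of tree $1-b$. Apply Lemma C.1 for each fixed $t^b$ and average. For each $r$, this event has probability at most

$$h_\star\Pr_{\mathcal E_b}[v_r\text{ names a leaf of tree }1-b]+5n\delta\ \le\ h_\star\pi_{r,1-b}+7n\delta .$$

Therefore

$$\Big|\Pr_{\mathcal E_b}[D=1]-\Pr_{\mathcal E_*}[\bar D=1]\Big|\le h_\star\sum_r\pi_{r,1-b}+(7q+2)n\delta .$$

Add the inequalities for $b=0$ and $b=1$. □

### C.2 Fixing the Judge

Let $\mathcal D$ consist of the deterministic oracle circuits of size at most $T$, together with the constant $1$. Write $q(D)\le T$ for the number of judge gates of $D$. Set

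$$K=\ln(2|\mathcal D|),\qquad \ell=\Big\lceil\frac{288K}{\gamma^2}\Big\rceil,\qquad N=\Big\lceil\frac{12T\ell}{\gamma}\Big\rceil,\qquad \delta=\Big\lceil\frac{108Tn}{\gamma}\Big\rceil^{-1}.$$

Since $K=O(T\log(T+1))$, we have $N=O((T/\gamma)^3)\le2^n$. We may therefore use $[N]$ as a set of identifiers. Take $s_0=TN\operatorname{poly}(n)$, large enough to run a circuit in $\mathcal D$ while answering its queries from $N$ hardwired planted tables and their blocks. Use the distributions of Section C.1 for these $s_0$ and $\delta$.

Independently for each $j\in[N]$, draw a uniform bit $b_j$ and an outcome of $\mathcal E_{b_j}$. Let $\omega_j$ record the bit, the tables, and the hidden blocks, and put $x_j=(j,t_j^0,t_j^1)$. Define $\mathcal O(j,c,v)=0$ exactly when $j\in[N]$, $c=1-b_j$, and $v$ is a marked leaf for $\omega_j$. All other queries are answered $1$. Finally, define

$$\operatorname{bias}(D)=\frac1N\sum_{j=1}^N(-1)^{b_j}D^{\mathcal O}(x_j),\qquad \Phi=\max_{D\in\mathcal D}\Big(|\operatorname{bias}(D)|-\frac{q(D)h_\star}{2}\Big).$$

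**Lemma C.3 (Circuits Chosen after the Judge).** $\mathbb E\Phi\le\gamma/4$.

*Proof.* Let $D$ attain the maximum, and let $\chi\in\{\pm1\}$ be the sign of its bias, with fixed tie-breaking. Both are functions of $\omega=(\omega_j)_j$. Independently choose a uniform $\ell$-element set $\Gamma\subseteq[N]$ and a uniform $J\in\Gamma$. Then

$$\mathbb E\Phi=\mathbb E\big[\chi(-1)^{b_J}D^{\mathcal O}(x_J)\big]-\frac{h_\star}{2}\,\mathbb E\,q(D).\tag{5}$$

We modify the first expectation twice.

First, let $\mathcal O'$ answer $1$ on identifiers in $\Gamma\setminus\{J\}$ and agree with $\mathcal O$ elsewhere. Given $\omega$ and $J$, the execution of $D^{\mathcal O}(x_J)$ queries at most $T$ identifiers other than $J$. Each lies in $\Gamma$ with probability at most $\ell/N$. Replacing $\mathcal O$ by $\mathcal O'$ thus changes the expectation by at most $T\ell/N\le\gamma/12$.

Second, fix $\Gamma$, and put $Y=(\omega_j)_{j\notin\Gamma}$ and $V=(D,\chi,Y)$. The $\omega_j$ are independent, and $(D,\chi)$ has entropy at most $K$ in nats. Hence the mutual informations satisfy

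$$\sum_{j\in\Gamma}I(\omega_j;V)\le I(\omega_\Gamma;V)=I(\omega_\Gamma;D,\chi\mid Y)\le K.$$

By Pinsker's and Jensen's inequalities, the law of $(\omega_j,V)$ is within total variation distance $\sqrt{K/(2\ell)}$ of the product of its marginals, on average over $j\in\Gamma$.

Given $\Gamma$ and $J$, the quantity $\chi(-1)^{b_J}D^{\mathcal O'}(x_J)$ is a $[-1,1]$-valued function of $(\omega_J,V)$. Replacing $\omega_J$ by a fresh independent sample therefore changes its expectation by at most $\sqrt{2K/\ell}\le\gamma/12$. The law of $D$ is unchanged.

Now fix $\Gamma$, $J$, and $V$. Hardwire $Y$ to answer the queries with identifiers other than $J$. This turns $D^{\mathcal O'}$ into a circuit of size at most $s_0$ with $q(D)$ judge gates, run in $\mathcal E_b$ for a fresh uniform bit $b$. By Lemma C.2, the conditional expectation is at most

$$\tfrac12\big(q(D)h_\star+18Tn\delta\big)\le\tfrac12q(D)h_\star+\gamma/12 .$$

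Substituting into (5) and adding the three errors proves the lemma. □

*Proof of Theorem 4.1.* Lemma B.2 gives (a), because $s$ and $1/\delta$ are polynomial in $n$, $T$, and $1/\gamma$.

For (b), fix $\omega$ with $\Phi\le\gamma/4$. Write the fraction of indices with $b_j=0$ as $\frac12+e$. The constant circuit $1$ has bias $2e$ and no judge gates, so $|e|\le\gamma/8$. In particular, both bits occur.

Let $\mu_b$ be uniform on $\{x_j:b_j=b\}$. By Section C.1, $(\mathcal O,\mu_b)$ is an explicit instance with answer $b$. If $D$ accepts with probability $E_b$ under $\mu_b$, then

$$\operatorname{bias}(D)=\tfrac12(E_0-E_1)+e(E_0+E_1).$$

Thus $|E_0-E_1|\le2|\operatorname{bias}(D)|+4|e|\le q(D)h_\star+\gamma$. Randomized circuits satisfy the same bound by averaging over their random inputs. □

### C.3 Transferring Equilibria

**Lemma C.4 (Transfer).** *Consider two instances whose answers are constantly $0$ and constantly $1$. Suppose that, for each pure profile of a mechanism, every utility and the probability of answering $0$ differ by at most $\Delta$ between them. If $\Delta\le\varepsilon/2$ and $\Delta<1/3$, then some $\varepsilon$-equilibrium on one of the instances is correct with probability below $2/3$.*

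*Proof.* The bounds extend to mixed profiles by averaging. Take an exact equilibrium on the first instance. Each inequality defining it compares two utilities, so it holds with slack $2\Delta\le\varepsilon$ on the second instance. If this equilibrium is correct with probability below $2/3$ on the first instance, we are done. Otherwise, it answers $0$ on the second with probability at least $2/3-\Delta>1/3$. □

*Proof of Theorem 4.2.* A payoff $U\in[0,1]$ has expectation $\int_0^1\Pr[U>y]\,dy$. For a fixed profile and $y$, the event $U>y$ is computed by a randomized circuit of size $T'=O(T)$ with at most $q$ judge gates. The same is true of the answer bit.

Apply Theorem 4.1 with $T'$ and $\gamma=\varepsilon/4$. Its size condition holds because $T/\varepsilon\le2^{n/5}$ and $n$ is large. All utilities and answer probabilities then differ by at most $\Delta=qh_\star+\varepsilon/4$ between the two instances.

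If $h_\star<\varepsilon/(4q)$, then $\Delta<\varepsilon/2\le1/4$, and Lemma C.4 contradicts reliability. So the checker of Theorem 4.1(a) has the claimed rate. □

## D PROTOCOLS FROM CHECKERS

**Lemma D.1 (Descent).** *With a sound checker, a descent that has reached a false claim of type $\tau$ fails with probability at least $h(\tau)$, for every prover and every history.*

*Proof.* We induct on the level. At a terminal claim the descent fails with probability $1$. The same holds if the prover's refinement is illegal or rejected.

Otherwise, (1) implies that the false children form a block $B$ of the submitted step $\sigma$. They are fixed before the next child is sampled. By induction and (2), the failure probability is at least $\sum_{i\in B}p_\sigma(i)h(\tau_i(\sigma))\ge h(\tau)$. □

*Proof of Theorem 4.4.* (a) An honest prover submits only accepted steps and true claims, so no descent fails. After a wrong answer, each descent fails with conditional probability at least $h_0$ by Lemma D.1. All $q$ succeed with probability at most $(1-h_0)^q=1-\alpha$.

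(b) The honest prover publishing $C$ earns $1$ against every auditor. The equilibrium prover therefore earns at least $1-\varepsilon$.

Let $\beta$ be its error probability. Its published checker is fixed by its strategy. If that checker is malformed or unsound, some fixed auditor message holds the prover to $0$. Otherwise, the wrong-answer bound in (a), which uses only soundness, holds it to $1-\alpha\beta$. The auditor's response is $\varepsilon$-optimal, so in either case

$$1-\varepsilon\le1-\alpha\beta+\varepsilon .$$

Hence $\beta\le2\varepsilon/\alpha$. □

*Proof of Corollary 4.5.* Take $S$ from Theorem 4.2. Let the provers be all deterministic judge-free circuits of a polynomial size sufficient to publish any size-$S$ checker and then follow either table. Let the auditors be all fixed messages. The resulting mechanism has polynomial size and $q$ judge gates.

Since $qh_0=\varepsilon/4\le1$, we have $\alpha\ge1-e^{-\varepsilon/4}\ge(1-1/e)\varepsilon/4$. By Theorem 4.4(b), every $(\varepsilon/40)$-equilibrium has error at most $1/(5(1-1/e))<1/3$. □

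## E THE COST OF WIDTH

### E.1 Constructing Checkers

The following is the multiplicative-weights method (Freund & Schapire, 1999).

**Lemma E.1 (Covering a Family of Blocks).** *Let $\mathcal F$ be a family of blocks of a step, let $\rho\ge1$, and let $0<\xi<1/\rho$. Suppose an oracle, given a distribution $p$ on $[w]$, reports that $\mathcal F$ is empty or returns a member whose mass is within $\xi/4$ of the minimum. With $\operatorname{poly}(w,1/\xi)$ work and oracle calls, one can either reject or output a list giving every member of $\mathcal F$ mass at least $1/\rho-\xi$. A $\rho$-stable step is never rejected.*

*Proof.* If $\mathcal F$ is empty, list child $1$. Otherwise put $\eta=\xi/2$ and $R=\lceil8\ln w/\xi^2\rceil$, and start with weight $1$ on every child. In round $r$, let $p_r$ be the normalized weights and let $B_r$ be the oracle's reply.

If $p_r(B_r)\ge1/\rho-\xi/2$, every member of $\mathcal F$ has mass at least $1/\rho-3\xi/4$. Round $p_r$ to a list of length $\lceil4w/\xi\rceil$ and output it. Rounding changes the mass of any set by at most $\xi/4$. Otherwise, multiply the weights in $B_r$ by $1+\eta$. Reject after $R$ unsuccessful rounds.

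Suppose the procedure rejects, and let $R_i$ count the rounds with $i\in B_r$. Comparing the final weight of $i$ with the total weight gives

$$(1+\eta)^{R_i}\le w\exp\Big(\eta\sum_rp_r(B_r)\Big).$$

Using $\ln(1+\eta)\ge\eta-\eta^2/2$ and $R_i\le R$, we obtain

$$\frac{R_i}{R}\le\frac1R\sum_rp_r(B_r)+\frac{\ln w}{\eta R}+\frac\eta2<\frac1\rho .$$

Let $Z$ have zero set $B_r$ for a uniform $r\in[R]$. The gate always vanishes on $Z$, yet $\Pr[Z_i=0]<1/\rho$ for every $i$. So the step is not $\rho$-stable. □

*Proof of Proposition 4.6.* Apply Lemma E.1 to the family of all blocks, and assign rate $(1/\rho-\xi)^k$ to level $k$. □

*Proof of Theorem 4.7(a).* Let $\mathcal F$ be the family of blocks of size at most $2w/\Lambda$. It can be listed by testing at most $(e\Lambda/2)^{2w/\Lambda}$ sets. Apply Lemma E.1 with $\xi=1/(2\rho)$, and reject if it rejects.

Otherwise, mix its output equally with the uniform distribution, by repeating the two lists to a common length. Members of $\mathcal F$ receive mass at least $1/(4\rho)\ge1/\Lambda$. Larger blocks receive at least $1/\Lambda$ from the uniform half. Assign rate $\Lambda^{-k}$ to level $k$. □

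### E.2 Checkers Decide Satisfiability

*Proof of Theorem 4.7(b).* The system has $w\le n\le\operatorname{poly}(w)$. It is nondegenerate because projections are $1$-stable. If $T/\varepsilon>2^{n/5}$, exhaustive search already has the claimed size. Otherwise, Theorem 4.2 gives a sound and complete checker of size $\operatorname{poly}(w,T,1/\varepsilon)$ and rate at least $\Lambda^{-d}$.

Write $h_k$ for its rate at level $k$. Choose the smallest $k\ge1$ with $h_k\ge\Lambda^{-k}$. Then $h_{k-1}\le\Lambda^{-(k-1)}$. By (2), every block of every accepted legal step at level $k$ has mass at least $1/\Lambda$.

Let $\varphi$ be a 3-CNF on $\nu$ variables, with no repeated clauses, and put $r=\lfloor(w-1)/\Lambda\rfloor$. Identify assignments with vectors in $\mathbb Z_\Lambda^r$. Reserve one special child and $r$ groups of $\Lambda$ children, each indexed by $\mathbb Z_\Lambda$. Ignore any remaining children. Define $M_\varphi(z)=0$ exactly when one of the following holds:

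- the special child is zero;
- each group has exactly one zero, and the vector $u\in\mathbb Z_\Lambda^r$ of their positions has a shift $u+(j,\dots,j)$ that satisfies $\varphi$.

This gate accepts $1^w$ and has a circuit of size $O(w^4)$, which is computable from $\varphi$ in polynomial time. It is therefore a legal step at level $k$.

If $\varphi$ is unsatisfiable, $M_\varphi$ is the projection onto the special child. It is honest, and the checker accepts it.

If $\varphi$ is satisfiable, the $\Lambda$ shifts of a satisfying assignment give $\Lambda$ pairwise disjoint blocks. The special child gives one more. These $\Lambda+1$ disjoint sets cannot all have mass at least $1/\Lambda$, so the checker rejects.

Running the checker on $M_\varphi$ thus decides satisfiability. □

*Proof of Corollary 4.8.* Suppose the mechanisms exist. Then $q/\varepsilon\le w^c$ for some integer $c\ge1$. With the constant $\Lambda=2^{c+1}$, we have $\Lambda^d\ge w^{c+1}\ge4q/\varepsilon$. Theorem 4.7(b) gives polynomial-size circuits for 3-SAT on $\Theta(w)$ variables for all large $w$. Hence $\mathsf{NP}\subseteq\mathsf{P/poly}$.

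Conversely, if $\mathsf{NP}\subseteq\mathsf{P/poly}$, then polynomial-size circuits can find a minimum-mass block or report that none exists. Lemma E.1 with $\xi=1/(2\rho)$ gives a polynomial-size checker of rate $h_\star=(2\rho)^{-d}\ge1/\operatorname{poly}(w)$. By Theorem 4.4(a), the checked protocol with one descent is an $(h_\star/3)$-reliable one-player mechanism. □

## F OBFUSCATION WITH A TRANSPARENT JUDGE

*Proof of Proposition 4.9.* By Goldreich & Levin (1989), the assumption gives a polynomial-time permutation $f$ of $\{0,1\}^\lambda$ and a polynomial-time predicate $\operatorname{hc}$ with the following property. For uniform $u$, polynomial-size circuits predict $\operatorname{hc}(u)$ from $f(u)$ with only negligible advantage.

Put $L(f(u))=\operatorname{hc}(u)$, and let $\mu_b$ be the law of $f(u)$ given $\operatorname{hc}(u)=b$. Polynomial-size circuits distinguish $\mu_0$ from $\mu_1$ with only negligible advantage.

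For an input $x$ and an answer $b$, call $y$ a *counterexample* if $f(y)=x$ and $\operatorname{hc}(y)\ne b$. There is at most one. A claim carries a list of constraints of the form $y_i=a$, and asserts that no counterexample satisfies the list. The root has the empty list, so it is true exactly when $b=L(x)$.

A claim at distance $k<\lambda$ from the root has one legal refinement. Its children are indexed by $(i,a,a')\in[\lambda]\times\{0,1\}^2$, and this child adds the constraints $y_i=a$ and $y_{k+1}=a'$. Put

$$Z_k(y)=\{(i,y_i,y_{k+1}):i\in[\lambda]\}.$$

The gate outputs $0$ exactly when its zero set equals $Z_k(y)$ for a counterexample $y$ satisfying the parent's list. Since $y$ can be read from $Z_k(y)$, the gate runs in polynomial time. At distance $\lambda$, the constraints leave at most one candidate, so the judge also runs in polynomial time.

If a claim is true, all its children are true and the gate outputs $1$. If it is false, with counterexample $y$, its false children are exactly $Z_k(y)$ and the gate outputs $0$. Thus (1) holds with equality.

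For the correct answer there is no counterexample. Every claim is then true, and every gate is constantly $1$ and hence $1$-stable. The honest prover for $\mu_b$ announces $b$ and submits these refinements.

Finally, replace the judge gates of any polynomial-size mechanism by circuits for the judge. Its utilities and answer probabilities then differ negligibly between $\mu_0$ and $\mu_1$, uniformly over profiles. Lemma C.4 completes the proof. □
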